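# Minimizing Finite Sums with Nested Mini-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of minimizing an average of $n$ smooth convex functions when all mini-batches are initial segments of one random sample. Let $m$ be the number of iterations that accelerated gradient descent needs. Up to logarithmic factors, the optimal dimension-free complexity is $n+\min\{m^2,nm\}$. This is the complexity of Nitanda's AMSVRG, which is no longer the best available for fresh mini-batches but turns out to be optimal for nested ones. We attain it with a new method that couples gradient and mirror steps at all dyadic time scales. The lower bound holds for every randomized method. We also show that nesting has a polynomial price when the batches are prefixes of shuffled data.

## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

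which includes least squares and logistic regression. We suppose that a minimizer $x_*$ exists and write $F(x)=f(x)-f(x_*)$.

**Assumption 1.** Every $f_i$ is convex and has an $L$-Lipschitz gradient.

Some results also use the following.

**Assumption 2.** The average $f$ is $\mu$-strongly convex. We put $\kappa=L/\mu$.

Methods start at the origin. One parameter $m$ covers both cases.

- *General convex case.* Given $\|x_*\|\le R$, the goal is $\mathbb EF(\hat x)\le\epsilon$. We put $m=\sqrt{LR^2/\epsilon}$ and assume $m\ge3$.
- *Strongly convex case.* The goal is $\mathbb EF(\hat x)\le\epsilon F(0)$, where $\epsilon\le1/2$. We put $m=\sqrt\kappa\log_2(1/\epsilon)$.

Accelerated gradient descent (AGD) [3] uses $O(nm)$ component gradients. Nitanda [1] combined the stochastic variance reduced gradient (SVRG) [2] with linear coupling [4] and a mini-batch of size about $\min\{k,n\}$ at step $k$. The resulting method, AMSVRG, has complexity

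$$\tilde O\big(n+\min\{m^2,\ nm\}\big),\tag{2}$$

where $\tilde O$ suppresses logarithms. Katyusha [5] later achieved $\tilde O(n+\sqrt n\,m)$, which is optimal [6].

The batches of AMSVRG grow, but each is drawn anew. The simplest way to grow a batch is to append indices to it, so that small batches always touch the same data. We therefore ask: **what is the complexity of (1) if the mini-batches must be nested?**

Nested batches appear in adaptive sample size methods [7, 8] and in multilevel training [9], but we know of no work that determines their complexity. Shamir [10] analyzed SVRG on once-shuffled data for least squares. The closest work is that of Jin, Karmarkar, Sidford and Wang [11], who reuse $\tilde O(b)$ sampled components together with $\tilde O(\sqrt{\kappa/b})$ full gradients. Their model does not charge for re-evaluating a sampled component, and their logarithms involve the dimension.

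In this paper we show that the dimension-free answer is (2). Our upper and lower bounds differ by a factor $O(\log^3n)$, uniformly in $\kappa$ and $\epsilon$, and by a constant when $m\ge n$. Thus, up to logarithms, nesting is free for $m\le\sqrt n$, costs a factor $m/\sqrt n$ for $\sqrt n\le m\le n$, and removes the whole advantage over AGD for $m\ge n$. The hard instances have exponentially large dimension, so they are consistent with [11].

Sections 2 and 3 describe the model and the gradient estimator. Section 4 gives the algorithm, and Section 5 gives the matching lower bound. Section 6 treats shuffled data, where a gap remains.

## 2 Nested Mini-Batches

Indices $i_1,\dots,i_n$ are drawn once, independently and uniformly from $\{1,\dots,n\}$. Put $I_b=(i_1,\dots,i_b)$. For a list $B$ of indices, $f_B$ is the average of the corresponding components. A method has two kinds of query.

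- A *nested query* $(x,b)$, with $1\le b\le n$, returns $f_{I_b}(x)$ and $\nabla f_{I_b}(x)$ at cost $b$.
- A *full query* returns $f(x)$ and $\nabla f(x)$ at cost $n$.

The method may be adaptive and randomized, may see the indices, and may use batch sizes in any order. Its complexity is a bound $T$ on the total cost of every run, valid in all dimensions.

A *block* $B=(i_{b+1},\dots,i_{b'})$ can be evaluated with two queries, because

$$(b'-b)\nabla f_B=b'\nabla f_{I_{b'}}-b\nabla f_{I_b}.\tag{3}$$

Disjoint blocks are independent, so nested batches can simulate fresh ones. However, a block is charged for its position rather than its size.

This makes existing methods expensive. The $k$-th batch of AMSVRG lies near position $k^2$. Katyusha with batch size and epoch length $b$ costs $\tilde O(n+m^2b+nm/b)$. At $\kappa=n$, these simulations cost about $n^{3/2}$ and $n^{5/4}$ respectively, whereas (2) is $\tilde O(n)$. We need a method in which the frequent batches together consume very few indices.

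## 3 Variance Reduction with Several Snapshots

Given snapshots $w_1,\dots,w_J$ and a current point $w_0=x$, we estimate $\nabla f(x)$ by

$$v=\nabla f(w_J)+\sum_{j=0}^{J-1}\big(\nabla f_{B_j}(w_j)-\nabla f_{B_j}(w_{j+1})\big).$$

Zhou, Xu and Gu [12] introduced this form of estimator for nonconvex problems. Our $j$-th difference uses $4^j$ indices and is kept for $2^j$ steps. Write $D(w,x)=f(w)-f(x)-\langle\nabla f(x),w-x\rangle$. The next lemma is proved in the Supplementary Materials.

**Lemma 1.** *Under Assumption 1, fix $w,w'$ and let $B$ consist of $b$ independent uniform indices. Then*
$$\xi=\nabla f_B(w)-\nabla f_B(w')-\nabla f(w)+\nabla f(w')$$
*has mean zero, and*
$$\mathbb E\|\xi\|^2\le\frac{4L}{b}\inf_x\big(D(w,x)+D(w',x)\big).$$

The infimum lets us use the bound at points $x$ that depend on $B$.

## 4 Algorithms

Figure 1 shows one stage of our method, *nested multi-scale SVRG* (NMSVRG). It makes the coupling, gradient and mirror steps of [1], but starts them from averages over $J\ge1$ time scales. The weights are

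$$\omega_j=2^{-j}\quad(1\le j<J),\qquad \omega_J=2^{1-J}.$$

They satisfy $\sum_j\omega_j=1$ and $\sum_j2^j\omega_j=J+1$. Pulling the iterate toward a snapshot is the idea of Katyusha [5], and simultaneous proximal centers occur in gradient sliding [13].

```
Algorithm 1 (y_0, z_0, N, J)

w_j ← y_0,  c_j ← z_0   (1 ≤ j ≤ J)
g_j ← 0   (1 ≤ j < J),   g_J ← ∇f(y_0)
for k = 1, ..., N
    w ← Σ_j ω_j w_j,   c ← Σ_j ω_j c_j
    x_k ← (1 − τ) w + τ c
    g_0 ← ∇f_B(x_k) − ∇f_B(w_1),   B an unused block of size 1
    v_k ← g_0 + g_1 + ... + g_J
    y_k ← x_k − η v_k
    z_k ← c − α v_k
    for j = J, J−1, ..., 1 such that 2^j divides k
        w_j ← average of the last 2^j points y
        c_j ← average of the last 2^j points z
        if j = J:  g_J ← ∇f(w_J)
        else:      g_j ← ∇f_B(w_j) − ∇f_B(w_{j+1}),
                   B an unused block of size 4^j
return (y_1 + ... + y_N)/N
```

*Figure 1: One stage of NMSVRG.*

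For $N\ge16(J+1)$ we set

$$\eta=\frac1{48L},\qquad \tau=\frac{8(J+1)}N\le\frac12,\qquad \alpha=\frac\eta\tau.\tag{4}$$

The positions of the blocks are fixed in advance, as described in Section 4.2. All indices outside a block cancel in (3). Hence each block is independent of the iterates computed before its use.

### 4.1 Analysis of a single stage

Put $A=\alpha/\tau$ and $V(z)=\frac12\|z-x_*\|^2$. The function

$$\Psi(y,z)=(1-\tau)AF(y)+V(z)$$

is convex and nonnegative. The analysis rests on the following inequality.

**Lemma 2.** *Under Assumption 1 and (4), let $w_j,c_j$ be the values held at the start of step $k$. Then*
$$\alpha\,\mathbb EF(y_k)+\mathbb E\Psi(y_k,z_k)\le\sum_{j=1}^J\omega_j\,\mathbb E\Psi(w_j,c_j).$$

*Proof.* Drop the index $k$. Put $D_j=D(w_j,x)$, $D_0=0$ and $r_j=\|z-c_j\|^2$. We have $y=(1-\tau)w+\tau z$ and $y-x=\tau(z-c)$. By smoothness and convexity,

$$F(y)\le(1-\tau)\sum_j\omega_j\big(F(w_j)-D_j\big)+\tau\langle\nabla f(x),z-x_*\rangle+\frac{L\tau^2}2\sum_j\omega_jr_j.$$

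Since $\alpha v=\sum_j\omega_j(c_j-z)$,

$$\alpha\langle v,z-x_*\rangle=\sum_j\omega_j\Big(V(c_j)-V(z)-\frac{r_j}2\Big).$$

Write $v-\nabla f(x)=\sum_{j=0}^{J-1}\xi_j$, where $\xi_j$ is the error of $g_j$. Multiply the first display by $A$ and use $AL\tau^2=1/48$. This gives

$$AF(y)+V(z)\le\sum_j\omega_j\Big(\Psi(w_j,c_j)-\frac A2D_j-\frac{r_j}4\Big)-\alpha\sum_{j=0}^{J-1}\langle\xi_j,z-x_*\rangle.\tag{5}$$

The current $c_{j+1}$ was computed before the block defining $\xi_j$ was used. Therefore $\mathbb E\langle\xi_j,c_{j+1}-x_*\rangle=0$, and Young's inequality yields

$$-\alpha\,\mathbb E\langle\xi_j,z-x_*\rangle\le\frac{\omega_{j+1}}4\mathbb Er_{j+1}+\frac{\alpha^2}{\omega_{j+1}}\mathbb E\|\xi_j\|^2.$$

Lemma 1, applied at the time the block was used, gives $\mathbb E\|\xi_j\|^2\le4L\,4^{-j}\,\mathbb E(D_j+D_{j+1})$. Hence

$$\sum_{j=0}^{J-1}\frac{\alpha^2}{\omega_{j+1}}\mathbb E\|\xi_j\|^2\le8L\alpha^2\sum_{j=0}^{J-1}2^{-j}\,\mathbb E(D_j+D_{j+1})\le24L\alpha^2\sum_{j=1}^J\omega_j\mathbb ED_j.$$

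Since $24L\alpha^2=A/2$, the negative terms in (5) absorb the noise. Finally, $AF(y)+V(z)=\alpha F(y)+\Psi(y,z)$. ∎

**Theorem 1.** *Under Assumption 1 and (4), the output $\bar y$ of Algorithm 1 satisfies*
$$\mathbb EF(\bar y)\le\frac18F(y_0)+\frac{192L(J+1)^2}{N^2}\|z_0-x_*\|^2.$$

*Proof.* Fix $j$. The pair $(w_j,c_j)$ equals $(y_0,z_0)$ for at most $2^j$ steps. Each later value is an average of $2^j$ iterates and is used for at most $2^j$ steps. These groups of iterates are disjoint. By Jensen's inequality, the sum of $\Psi(w_j,c_j)$ over all steps is at most

$$2^j\Psi(y_0,z_0)+\sum_{k=1}^N\Psi(y_k,z_k).$$

Summing Lemma 2 over $k$ therefore gives $\alpha\sum_k\mathbb EF(y_k)\le(J+1)\Psi(y_0,z_0)$. Divide by $\alpha N$ and use convexity and (4). ∎

### 4.2 Multi-stage scheme

We run $S$ stages. Each takes the previous output as $y_0$, and the first takes $y_0=0$. As in [1], the choice of $z_0$ depends on the case.

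In the strongly convex case, take $z_0=y_0$ and $N=\lceil32(J+1)\sqrt\kappa\rceil$. Since $\|y_0-x_*\|^2\le2F(y_0)/\mu$, each stage multiplies the expected gap by at most $\frac18+\frac38$. So $S=\lceil\log_2(1/\epsilon)\rceil$ stages suffice.

In the general convex case, take $z_0=0$ and $N=32(J+1)2^s$ in stage $s\ge1$. The expected gaps satisfy

$$F_0\le\tfrac12LR^2,\qquad F_s\le\tfrac18F_{s-1}+\tfrac3{16}LR^24^{-s}.$$

By induction $F_s\le\frac12LR^24^{-s}$, so $S=\lceil\log_2m\rceil$ stages suffice.

In both cases the total number of steps is $\bar N\le128(J+1)m$.

We now place the blocks. There are at most $\bar N2^{-j}$ blocks of size $4^j$, so they fit in the positions

$$\bar N(2^j-1)+1,\ \dots,\ \bar N(2^{j+1}-1).$$

Each block is evaluated at two points. This takes at most four nested queries, each of cost below $\bar N2^{j+1}$. Every scale therefore costs at most $8\bar N^2$. Provided that $2^J\bar N\le n$, the total cost including full queries is at most

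$$nS+n\bar N2^{-J}+8J\bar N^2.\tag{6}$$

If $n\ge512m$, choose the largest $J$ with $128(J+1)2^Jm\le n$. Then $1\le J\le\log_2(n/m)$ and $n2^{-J}=O(Jm)$, so (6) is $O(nS+J^3m^2)$. If $n<512m$, run AGD instead. This proves the following.

**Theorem 2.** *In both cases, problem (1) can be solved with nested mini-batches at cost*
$$O\Big(nS+\min\{m^2,nm\}\log^3\big(2+n/m\big)\Big),$$
*where $S=\lceil\log_2m\rceil$ in the general convex case and $S=\lceil\log_2(1/\epsilon)\rceil$ in the strongly convex case.*

Table 1 compares the bounds. The nested entries for AMSVRG and Katyusha are those of the simulation in Section 2.

*Table 1: Dimension-free complexities, up to logarithmic factors.*

| Mini-batches | Method | Complexity |
|---|---|---|
| Fresh | AMSVRG | $n+\min\{m^2,nm\}$ |
| Fresh | Katyusha (optimal) | $n+\sqrt n\,m$ |
| Nested | AMSVRG | $n+\min\{m^3,nm\}$ |
| Nested | Katyusha | $n+\min\{\sqrt n\,m^{3/2},nm\}$ |
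| Nested | **NMSVRG (optimal)** | $n+\min\{m^2,nm\}$ |

## 5 Lower Bound

**Theorem 3.** *Let $n\ge48$. In the strongly convex case, also let $\kappa\ge2$ and let $\epsilon$ be below an absolute constant. Every method with nested mini-batches has complexity*
$$T=\Omega\big(n+\min\{m^2,nm\}\big),$$
*even on quadratics. In the strongly convex case, $T=\Omega(n\log(1/\epsilon)/\log n)$ as well.*

In particular, the squared logarithm in $m^2=\kappa\log_2^2(1/\epsilon)$ is necessary until AGD becomes the better method.

The proof uses two lemmas, established in the Supplementary Materials. The first reduces arbitrary methods to subspaces, in the spirit of the block Krylov reductions of [14, 15].

Let $\phi_i(u)=\frac12u^\top H_iu-g^\top u$ have an average $\phi$ with Hessian $H\succ0$ and minimizer $u_*$. Each gradient returned by a query has the form $Mu-g$. We call $M$ a *matrix of the query*.

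**Lemma 3.** *Divide the queries into cheap and expensive ones. Suppose that for each sample there are subspaces $K_0\subseteq K_1\subseteq\cdots$ with $g\in K_0$, such that matrices of cheap queries preserve every $K_r$, and matrices of expensive queries map $K_r$ into $K_{r+1}$.*

*Consider a method that makes at most $T$ queries, at most $k$ of them expensive. There is a quadratic instance with the same smoothness, strong convexity, solution norm and initial gap as $(\phi_i)$, on which*
$$\mathbb EF(\hat x)\ge\frac12\,\mathbb E\min_{u\in K_k}\big(\phi(u)-\phi(u_*)\big).$$

The second lemma concerns a variant of Nesterov's chain [3] whose stiffness grows along its length. Let $Q_t$ be the symmetric tridiagonal matrix indexed by $0,\dots,t-1$, with entries

$$(Q_t)_{jj}=4j+1,\qquad (Q_t)_{j,j+1}=-\sqrt{(2j+1)(2j+2)}.$$

For $\sigma\ge0$, put $G_t=e_0^\top(Q_t+\sigma I)^{-1}e_0$.

**Lemma 4.** *For even $t\ge2$, we have $0\prec Q_t\preceq8tI$ and*
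$$e_0^\top e^{Q_t/4}e_0\le\sqrt2,\qquad G_t\le2\sqrt t,\qquad e_0^\top Q_t^{-2}e_0\le2t^{3/2},\qquad G_t-G_{t/2}\ge\frac{\sqrt t}{3\psi^2},$$
*where $\psi=\min\{e^{\sqrt{2t\sigma}},(1+\sigma)^t\}$.*

The idea is to copy each eigendirection of $Q_t$ over many subsets of the components. Stiff directions need large subsets, and few large subsets avoid the sample. The exponential moment bound lets us compensate for this at constant cost.

*Proof of Theorem 3.* **At least one full query is needed.** On the real line, take $f_i=\frac L2x^2$ for $i>1$ and $f_1=\frac L2x^2\pm nLRx$. Index 1 is unsampled with probability at least $1/4$. In that event a method with $T<n$ cannot distinguish the two signs. For one sign its expected gap is at least $LR^2/8=F(0)/4$, which is too large. Hence $T\ge n$.

**The instance.** Call the full queries expensive, and put

$$k=\lfloor T/n\rfloor,\quad t=2k+2\le\frac{4T}n,\quad \Lambda=\max\{n,16t\},\quad \lambda=\frac L{24\Lambda},\quad \sigma=\frac\mu\lambda,$$

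with $\mu=0$ in the general convex case. Let $\theta_a$ be the eigenvalues of $Q_t$, and let $\zeta_a$ be the coordinates of $e_0$ in an orthonormal eigenbasis. Set

$$s_a=\Big\lceil\frac{n\theta_a}{12\Lambda}\Big\rceil\le\Big\lceil\frac n{24}\Big\rceil\le\frac n{16}.$$

The coordinates of the instance are the pairs $(a,\Sigma)$, where $\Sigma\subseteq\{1,\dots,n\}$ has size $s_a$. Define diagonal matrices and a vector by

$$(H_i)_{a,\Sigma}=\mu+\frac{n\lambda\theta_a}{s_a}\mathbf 1[i\in\Sigma],\qquad g_{a,\Sigma}=\zeta_a4^{s_a}\binom n{s_a}^{-1/2}.$$

Then $\mu I\preceq H_i\preceq LI$, and $H$ has entries $\lambda(\theta_a+\sigma)$.

We have $16^{s_a}=16$ if $\theta_a\le12$, and $16^{s_a}\le16e^{\theta_a/4}$ always. Splitting the sums at $\theta_a=12$ and using Lemma 4, we get

$$\phi(0)-\phi(u_*)=\sum_a\frac{\zeta_a^216^{s_a}}{2\lambda(\theta_a+\sigma)}\le\frac{17\sqrt t}\lambda,\qquad \|u_*\|^2\le\sum_a\frac{\zeta_a^216^{s_a}}{\lambda^2\theta_a^2}\le\frac{33t^{3/2}}{\lambda^2}.\tag{7}$$

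**The unsampled part.** Let $U$ be the set of unsampled indices. Let $K_r$ consist of the vectors $u$ for which some polynomial $p$ of degree at most $r$ satisfies

$$u_{a,\Sigma}=p(\theta_a)g_{a,\Sigma}\qquad\text{whenever }\Sigma\subseteq U.$$

Sampled components act as $\mu I$ on these coordinates, so Lemma 3 applies.

Since $\mathbb E|U|\ge n/4$, the event $|U|\ge n/8$ has probability at least $1/7$. On this event $\binom{|U|}{s_a}\big/\binom n{s_a}\ge16^{-s_a}$. Thus every $u\in K_k$ satisfies

$$\phi(u)-\phi(u_*)\ge\frac12\sum_a\zeta_a^2\lambda(\theta_a+\sigma)\Big(p(\theta_a)-\frac1{\lambda(\theta_a+\sigma)}\Big)^2.$$

The right side is the optimality gap of $y=p(Q_t)e_0$ for the function $\frac\lambda2y^\top(Q_t+\sigma I)y-y_0$. This vector is supported on the first $t/2$ coordinates, so its gap is at least $(G_t-G_{t/2})/(2\lambda)$. Lemmas 3 and 4 now give an instance with

$$\mathbb EF(\hat x)\ge\frac{\sqrt t}{84\lambda\psi^2}.\tag{8}$$

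**The complexity.** In the general convex case $\psi=1$. After scaling $g$ so that $\|u_*\|=R$, (7) and (8) give $\epsilon=\Omega(LR^2/(t\Lambda))$. In the strongly convex case they give $\psi^2=\Omega(1/\epsilon)$, and hence $t\sigma=\Omega(\log^2(1/\epsilon))$.

Either way, $t\Lambda=\Omega(m^2)$. Therefore $T\ge nt/4=\Omega(\min\{m^2,nm\})$.

For the last claim, if $\Lambda=n$, use $\psi\le(1+12n)^t$. Otherwise $t=\Omega(m)=\Omega(\log(1/\epsilon))$. ∎

## 6 Shuffled Data

The preceding proof uses components that are never sampled. The price of nesting remains polynomial without them.

In the *shuffled model*, a uniform permutation $\pi$ is drawn once. A query $(x,b)$ costs $b$ and returns the individual values and gradients of $f_{\pi(1)},\dots,f_{\pi(b)}$ at $x$.

**Theorem 4.** *Theorem 2 holds in the shuffled model. Conversely, let $n$ exceed an absolute constant, $\kappa\ge n$ and $\epsilon\le\kappa^{-3}$. Then every method for the strongly convex case in this model has complexity*
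$$\Omega\big(\min\{n^{1/4}m^{3/2},\ nm\}\big).$$

*Proof.* For the upper bound, privately draw $n$ independent uniform indices and number their distinct values in order of first appearance. Let $r_\ell\le\ell$ be the number given to the $\ell$-th draw. Given their equality pattern, independent uniform indices are labeled by a uniform injection. Hence the indices $i_\ell=\pi(r_\ell)$ are independent and uniform. The list $I_b$ lies within the first $b$ positions, so every query of Section 2 can be simulated at the same cost.

The lower bound is proved in Supplementary Section D. ∎

This lower bound exceeds the fresh-sample complexity $\sqrt n\,m$ by a polynomial factor, and it matches AGD for $m\ge n^{3/2}$. It does not match our upper bound for $\sqrt n\ll m\ll n^{3/2}$.

## 7 Conclusion

With nested mini-batches, the dimension-free complexity of smooth convex finite sums is $n+\min\{m^2,nm\}$ up to logarithms, and a multi-scale form of linear coupling attains it. We have not determined the exact logarithmic factor, the complexity in moderate dimension, or the exponent for shuffled data in the intermediate range.

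# Supplementary Materials

## A Proof of Lemma 1

The vector $\xi$ is a centered average of $b$ independent terms, so

$$\mathbb E\|\xi\|^2\le\frac1{bn}\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|^2.$$

Every $L$-smooth convex function satisfies [3, Theorem 2.1.5]

$$\|\nabla f_i(w)-\nabla f_i(x)\|^2\le2L\big(f_i(w)-f_i(x)-\langle\nabla f_i(x),w-x\rangle\big).$$

Apply this to both $w$ and $w'$ with an arbitrary $x$, use $\|a-a'\|^2\le2\|a\|^2+2\|a'\|^2$, and average over $i$. ∎

## B Proof of Lemma 3

Let $d_0$ be the dimension of $(\phi_i)$, and put $d_1=2(T+1)d_0$. Identify $\mathbb R^{d_0d_1}$ with the $d_0\times d_1$ matrices. Define

$$\Phi_i(X)=\tfrac12\operatorname{tr}(X^\top H_iX)-g^\top Xe_1,\qquad f_i(x)=\Phi_i(Ox),$$

where $O$ is a uniformly random orthogonal map of $\mathbb R^{d_0d_1}$. The average of the $\Phi_i$ is minimized at $u_*e_1^\top$, so the stated parameters are preserved.

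Fix the sample and the method's random choices. We reveal $O$ gradually. At each time $O^{-1}$ has been revealed on a subspace $W$, initially zero. Conditionally, it is a uniform isometry between the remaining orthogonal complements.

Consider a query at $x$. If $x$ has a nonzero component orthogonal to $O^{-1}W$, the image of that component has a uniform direction in $W^\perp$. Generate this direction by projecting a new standard Gaussian matrix onto $W^\perp$, and add it to $W$. Now $Ox\in W$ is known. Next add the requested gradients $MOx-ge_1^\top$ to $W$, and reveal $O^{-1}$ on them. This determines the reply, including the function values. Treat the output as one more point, with no gradients requested.

At most $T+1$ Gaussian matrices are used. Draw all of them in advance, and let $Y\subseteq\mathbb R^{d_1}$ be the span of their rows. By induction, after $r$ expensive queries,

$$W\subseteq\{ue_1^\top+X':\ u\in K_r,\ \text{all rows of }X'\text{ lie in }Y\}.$$

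Thus $O\hat x=ue_1^\top+X'$ with $u\in K_k$. Let $\Pi$ be the projection onto $Y^\perp$. Then

$$F(\hat x)\ge\tfrac12\big\|H^{1/2}(O\hat x-u_*e_1^\top)\Pi\big\|_{\rm Fr}^2=\big(\phi(u)-\phi(u_*)\big)\|\Pi e_1\|^2.$$

The subspace $Y$ is uniform of dimension $d_1/2$ and independent of the sample, so $\mathbb E\|\Pi e_1\|^2=1/2$. Bound the first factor below by its minimum over $K_k$ and take expectations. Some fixed $O$ attains at least the average. ∎

## C Proof of Lemma 4

With $y_t=0$, we have

$$y^\top Q_ty=\sum_{j<t}\big(\sqrt{2j+1}\,y_j-\sqrt{2j+2}\,y_{j+1}\big)^2,$$

so $Q_t\succ0$. Gershgorin's theorem gives $Q_t\preceq8tI$.

Let $Z$ be a standard Gaussian variable. After alternate basis vectors change sign, $Q_t$ is the leading block of the matrix of multiplication by $Z^2$ in the orthonormal even Hermite polynomials. That matrix has nonnegative entries. Hence $e_0^\top Q_t^re_0\le\mathbb EZ^{2r}$ for every $r$, and

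$$e_0^\top e^{Q_t/4}e_0\le\mathbb Ee^{Z^2/4}=\sqrt2.$$

By the three-term recurrence, $\det(x^2I-Q_j)$ is the monic Hermite polynomial of degree $2j$. Its explicit expansion gives

$$\det(Q_j+\sigma I)=(2j-1)!!\,\psi_j,\qquad \psi_j=\sum_{r=0}^j\binom jr\frac{\sigma^r}{(2r-1)!!}.$$

The sequence $\psi_j$ is nondecreasing and at least 1. Termwise comparison gives $\psi_t\le(1+\sigma)^t$ and $\psi_t\le\cosh\sqrt{2t\sigma}$, so $\psi_t\le\psi$.

The squares of the first $j$ off-diagonal entries have product $(2j)!$. With $G_0=0$, the Schur complement formula yields

$$G_{j+1}-G_j=\frac{(2j)!}{\det(Q_j+\sigma I)\det(Q_{j+1}+\sigma I)}=\frac{a_j}{\psi_j\psi_{j+1}},\qquad a_j=\frac{(2j)!!}{(2j+1)!!}.$$

The sequence $(2j+1)a_j^2$ increases from 1, and $(j+1)a_j^2$ decreases from 1. Thus $(2j+1)^{-1/2}\le a_j\le(j+1)^{-1/2}$. Summing over $j$ gives both bounds on $G_t$.

Finally, differentiating at $\sigma=0$ gives $e_0^\top Q_t^{-2}e_0=\sum_{j<t}(2j+1)a_j\le2t^{3/2}$. ∎

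## D Lower bound for shuffled data

We use symmetrization, as in the polynomial method for Boolean functions [16], and two classical inequalities [17]. For a polynomial $q(\rho)=\sum_jq_j\rho^j$ of degree at most $k$, with norms taken on $[0,1]$,

$$\|q\|_\infty\le(k+1)\|q\|_2,\qquad |q_j|\le\frac{(2k)^{2j}}{(2j)!}\|q\|_\infty\le\Big(\frac{ek}j\Big)^{2j}\|q\|_\infty\quad(j\ge1).\tag{9}$$

The first follows from the Legendre expansion, and the second from V. Markov's inequality.

Put

$$\gamma=\sqrt{8n/\kappa},\qquad t=\Big\lfloor\frac{\ln(1/\epsilon)}{8\gamma}\Big\rfloor,\qquad s=\min\{t,n\},\qquad \beta=\frac{e^{-\gamma t}}{t+1}.$$

For large $n$, the integer $t$ is large and of order $m/\sqrt n$. Since $t+1\le\sqrt\kappa\,e^{\gamma t}$, we have $\beta^2\ge\sqrt\epsilon/\kappa>200\epsilon$. Since $\gamma<3$, we also have $\beta\ge e^{-4t}$.

**Chains.** For a matrix $h\in\{0,1\}^{n\times t}$ and $y\in\mathbb R^{t+1}$, consider the components

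$$\frac L{16}\sum_{\ell=1}^th_{i\ell}(y_{\ell-1}-y_\ell)^2+\frac\mu2\|y\|^2-\mu y_0.$$

They are $L$-smooth and $\mu$-strongly convex. The minimizer $y^h$ of their average solves $(\mathcal L+\mu I)y=\mu e_0$ for a graph Laplacian $\mathcal L$. It is therefore a probability vector.

Suppose that $h$ has no zero column. Summing the equations with index at least $\ell$ gives $y^h_{\ell-1}-y^h_\ell\le\gamma^2\sum_{j\ge\ell}y^h_j$. Because $(e^\gamma-1)^2\ge\gamma^2e^\gamma$, induction gives $y^h_{t-j}\le e^{\gamma j}y^h_t$. Hence $y^h_t\ge\beta$.

**The instance.** Identify columns with subsets of $\{1,\dots,n\}$. A *$\rho$-subset* of a set includes each element independently with probability $\rho$. Define two laws for $h$.

- Under $\nu_0$, choose a uniform set $\Sigma$ of $s$ components. The columns are independent $(1/s)$-subsets of $\Sigma$, each conditioned to be nonempty.
- Under $\nu_1$, first draw $(\Sigma,h)$ as above. Choose $\Sigma'$ uniformly among the subsets of $\Sigma$, and $\rho$ uniformly in $[0,1]$. Replace every column contained in $\Sigma'$ by an independent $\rho$-subset of $\Sigma'$.

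Let $\nu=(\nu_0+\nu_1)/2$. Let $(\phi_i)$ be the direct sum of the chains in the support of $\nu$, with the linear term of chain $h$ multiplied by $\sqrt{\nu(h)}$. Its initial gap is at most $\mu/2$.

Let $U$ be the set of components in the last $\lceil n/2\rceil$ positions. Call a query expensive if it reaches $U$. There are at most $k=\lfloor2T/n\rfloor$ such queries.

Let $K_r$ consist of the vectors whose part in chain $h$ is $\sqrt{\nu(h)}\,(P_0(h),\dots,P_t(h))$. Here each $P_j$ is a polynomial whose monomials have degree at most $r$ in the rows indexed by $U$, and contain a variable from each of the columns $1,\dots,j$. Applying $H_i$ introduces at most one variable, from row $i$. It passes from coordinate $j-1$ to coordinate $j$ only through the factor $h_{ij}$. Hence Lemma 3 applies.

We claim that there is an absolute $\delta\in(0,1)$ such that, if $k\le\delta t\sqrt s$, then every $P=P_t$ arising from $K_k$ satisfies

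$$\mathbb E_\nu(P-y_t^h)^2>\beta^2/100.\tag{10}$$

Given (10), strong convexity and Lemma 3 yield a relative error of at least $\beta^2/200>\epsilon$. A successful method therefore has $T=\Omega(nt\sqrt s)$, which is the asserted bound.

**Proof of (10).** Suppose that it fails. Then $\mathbb E_{\nu_0}(P-y_t^h)^2\le\beta^2/50$ and $\mathbb E_{\nu_1}P^2\le2$.

Under $\nu_0$, let $C$ be the set of indices of the columns contained in $U$. Let $\chi$ record $\Sigma$, $C$ and the columns outside $C$. Define $q_\chi(\rho)$ as the mean of $P$ when the columns in $C$ are replaced by independent $\rho$-subsets of $\Sigma\cap U$. Only the powers from $|C|$ to $k$ occur in $q_\chi$. We make three observations.

1. With probability at least $1/2$, we have $|\Sigma\cap U|\ge s/2$. Each column then lies in $U$ with probability at least $\frac12(1-1/s)^{s-1}\ge1/(2e)$. As $t$ is large, both $|\Sigma\cap U|\ge s/2$ and $|C|\ge t/6$ hold with probability at least $1/4$.
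2. Since $y_t^h\ge\beta$ under $\nu_0$, Markov's inequality gives $\Pr\big(\mathbb E[P\mid\chi]<\beta/2\big)\le0.08$.
3. Under $\nu_1$, the event $\Sigma'=\Sigma\cap U$ has probability $2^{-s}$, whatever the first draw was. By Jensen's inequality $\mathbb E\|q_\chi\|_2^2\le2^{s+1}$. Hence $\Pr\big(\|q_\chi\|_2>4\cdot2^{s/2}\big)\le1/8$.

Choose $\chi$ for which the event in 1 holds and the events in 2 and 3 do not.

The polynomial $P$ vanishes when a column is empty. A $(1/s)$-subset of $\Sigma\cap U$ is nonempty with probability at least $1-e^{-1/2}>1/3$. Therefore

$$q_\chi(1/s)\ge3^{-t}\,\mathbb E[P\mid\chi]\ge3^{-t}\beta/2\ge e^{-6t}.$$

On the other hand, for small $\delta$, (9) gives

$$q_\chi(1/s)\le4(k+1)2^{s/2}\sum_{j\ge t/6}(6e\delta)^{2j}\le16\,t^{3/2}2^{t/2}(6e\delta)^{t/3}.$$

For a sufficiently small absolute $\delta$, these two bounds contradict each other. ∎
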